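# On the Sample Complexity of Optimizing a Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with exact leading constants, how many adaptively chosen evaluations are needed to maximize a Brownian path. Let $L=\log(1/\varepsilon)$. To come within $\varepsilon$ of the maximum with probability $1-\delta$, the least expected number of exact evaluations is $(2+o(1))(1-\delta)L\log(L/\delta)$, uniformly in $\delta$ bounded away from one. In particular, the $O(L^2)$ bound of Grill, Valko and Munos (2018) for $\delta=\varepsilon$ has the optimal order. With $n$ evaluations, the best simple regret is $\exp\{-(1+o(1))n/(2\log n)\}$ in probability. With $n$ evaluations on average, the best expected simple regret is $\exp\{-(1+o(1))\sqrt n\}$. For noisy evaluations, we show that the complexity grows like $\log^2(1/\delta)$ and identify the coefficient.

## 1. Introduction

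Bayesian optimization goes back to Kushner (1964), who modelled an unknown function as a Brownian path and used the posterior to decide where to evaluate it. The Brownian model remains the basic example of an objective with local maxima at every scale. A learner that zooms in on a promising peak must also make sure that it has not passed over a higher one. The peak under study gives no warning of such a mistake.

Let $W$ be a standard Brownian motion on $[0,1]$. A learner evaluates $W$ at sequentially chosen points $t_1,\dots,t_N$ and is judged by its simple regret
$$D=\max_{0\le t\le1}W(t)-\max_{0\le k\le N}W(t_k),\qquad t_0=0.$$
Ritter (1990) proved that the best expected regret of $n$ points fixed in advance is of order $n^{-1/2}$. Adaptive rules do far better, but to our knowledge their optimal performance has remained open. Throughout, $L=\log(1/\varepsilon)$.

### 1.1. Calvin's bounds

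Calvin (2007) considered adaptive rules with a fixed number of evaluations under a conditioned Wiener measure. He showed that an error of $\varepsilon$ requires at least order $L\log L$ evaluations. In terms of the budget, this is a lower bound of the form $\exp(-Cn/\log n)$.

In the other direction, Calvin (2011) obtained a regret of order $\exp(-c\sqrt n)$ in probability. Calvin, Hefter and Herzwurm (2017) proved that every polynomial rate is attainable for the moments of the regret.

### 1.2. Optimistic optimization

Grill, Valko and Munos (2018) attached an upper confidence bound to each dyadic interval and repeatedly bisected the interval with the largest bound. Their algorithm satisfies
$$\mathbb P\{D>\varepsilon\}\le\varepsilon,\qquad \mathbb E N\le CL^2. \tag{1}$$
We know of no matching lower bound. The known upper and lower bounds thus differ by a factor $L/\log L$.

### 1.3. Related developments

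Wang, Tan and Scarlett (2022) studied Brownian optimization with Gaussian observation noise. They placed the optimal expected simple regret between the orders $(n\log n)^{-1/2}$ and $n^{-1/2}\log n$. For smooth Gaussian processes with a quadratic peak, de Freitas, Smola and Zoghi (2012) proved nearly exponential rates from exact evaluations.

For Lipschitz functions, the cost of certifying near-optimality is governed by an integral of an inverse power of the suboptimality gap (Hansen, Jaumard and Lu, 1991; Bachoc, Cesari and Gerchinovitz, 2021). An integral of the inverse squared gap also appears in the upper bound of Calvin, Hefter and Herzwurm (2017).

### 1.4. Our contributions

We prove that the least expected number of evaluations needed for $\mathbb P\{D>\varepsilon\}\le\delta$ is
$$(2+o(1))(1-\delta)\,L\,\{\log L+\log(1/\delta)\}.$$
This accounts for both earlier rates. The order $L\log L$ is correct at fixed confidence, and the order $L^2$ is correct under the requirement in (1). We also find the exact exponent of the regret under a fixed budget, the exact complexity $pL^2$ for the $p$-th moment, and the high-confidence complexity under noise.

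Our rule discards an interval only after testing that it does not hide the maximum. The test is repeated over order $L$ scales at an essentially constant level, and the overall size of this repeated test produces the term $\log L$. Constant-level repeated tests are classical in clinical trials (Pocock, 1977) and were used to calibrate bandit indices by Ren and Zhang (2024).

The dyadic search, and the counting of near-optimal intervals through the independent left and right parts of the path, follow Grill, Valko and Munos (2018). To reach the exact constant we separate the search from the tests, which use non-dyadic grids.

All our lower bounds for exact evaluations come from one inequality. It says that each gap between design points either contributes little to the inverse squared gap integral or contributes substantially to the error probability.

### 1.5. Organization

Section 2 states the results and Section 3 proves them. The facts about Brownian paths and posteriors used in the proofs are established in Section 4.

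## 2. Main results

### 2.1. Problem setting

Let $M=\max_{[0,1]}W$, let $\theta$ be the almost surely unique maximizer, and put $R(t)=M-W(t)$.

A *rule* chooses each $t_k$ measurably with respect to $\mathscr F_{k-1}$, the sigma-field generated by an independent random seed and the first $k-1$ observations. It stops at an almost surely finite stopping time $N$. Its best value is $V=\max_{0\le k\le N}W(t_k)$, so $D=M-V$. Allowing the rule to recommend an unevaluated point would change the complexity by at most one. Probabilities refer to both the path and the seed.

The *gaps* of a rule are the open intervals between consecutive design points. Given $\mathscr F_N$, the restrictions of $W$ to the gaps are independent Brownian bridges. For a fixed number of evaluations this follows by induction, and for $N$ it follows by restricting to each event $\{N=k\}$. If a bridge has duration $h$ and its endpoints lie $a_0,a_1\ge0$ below a level, then
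$$\mathbb P\{\text{the bridge reaches the level}\}=e^{-2a_0a_1/h}. \tag{2}$$

We write $h_j=2^{-j}$ and $r_j=\sqrt{h_j}$. The intervals $[ih_j,(i+1)h_j]\subset[0,1]$ have *depth* $j$. We also write $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$.

### 2.2. Non-asymptotic bounds

**Theorem 1.** *Consider a rule that evaluates $W(1)$. Let $S\subset[0,1]$ be a finite union of intervals determined by $\mathscr F_N$, and let $\nu(S)$ be the number of gaps that meet $S$. Then, for all $\varepsilon,\ell>0$,*
$$\mathbb E\Big[\mathbf 1\{D\le\varepsilon\}\int_S\frac{dt}{(R(t)+\varepsilon)^2}\Big]\le\Big(\frac2\ell+\frac6{\ell^2}\Big)\mathbb E\big[\nu(S)\mathbf 1\{D\le\varepsilon\}\big]+4e^{\ell}\,\mathbb P\{D>\varepsilon\}. \tag{3}$$

We now define the rule that matches this bound. Its parameters are $\eta\in(0,1/4]$, $\kappa\ge4$, an integer $J\ge1$, and a nondecreasing level function $\ell:[r_J,1]\to[2,\infty)$.

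The rule evaluates $W(1)$ and declares $[0,1]$ active. At stage $j$, the active intervals have depth $j$ and their endpoint values are known. Let $m_j$ be their number and $V_j$ their largest endpoint value. For an active interval $I$, put
$$g_I=V_j-\max_{\partial I}W,\qquad \lambda_j=\ell(r_j)+2\log m_j.$$
Each stage $j=0,\dots,J-1$ has two steps.

1. **Test** every active $I$ with $g_I^2\ge\kappa h_j$. To do so, evaluate $W$ at the points that divide $I$ into
$$k_I=\Big\lceil\frac{\lambda_jh_j}{2(1-2\eta)^2g_I^2}\Big\rceil$$
equal parts. Discard $I$ if all values observed so far in $I$ are at most $V_j-(1-2\eta)g_I$.
2. **Bisect** every active interval that has not been discarded, and evaluate $W$ at its midpoint. The halves are the active intervals of stage $j+1$.

At stage $J$, the rule divides each active $I$ into $k_I=\lceil\lambda_J/2\rceil$ equal parts, evaluates $W$ at the division points, and stops. An interval with $g_I=0$ is never discarded, so $m_j\ge1$ at every stage.

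Define
$$\alpha_j=\ell(r_j)e^{-\ell(r_j)},\qquad\alpha=\sum_{j=0}^J\alpha_j,\qquad H=\int_{r_J}^1\ell(r)\,\frac{dr}{r}.$$

**Theorem 2.** *The above rule satisfies*
$$\mathbb P\{D>r_J+y\}\le\sum_{j=0}^J\alpha_je^{-2y^2/h_j},\qquad y\ge0. \tag{4}$$
*For every $\gamma>0$ there are $\eta$, $\kappa$ and $C_\gamma$, depending only on $\gamma$, such that for all $J$ and $\ell(\cdot)$,*
$$(1-\alpha)\,\mathbb EN\le(2+\gamma)H+C_\gamma\{J+\ell(1)\}. \tag{5}$$

### 2.3. Sample complexity at a given confidence

Let $N^*(\varepsilon,\delta)$ be the infimum of $\mathbb EN$ over all rules with $\mathbb P\{D>\varepsilon\}\le\delta$. A constant level function is asymptotically optimal for this criterion.

**Theorem 3.** *Fix $\delta_0<1$. As $\varepsilon\to0$, uniformly in $0<\delta\le\delta_0$,*
$$N^*(\varepsilon,\delta)=(2+o(1))(1-\delta)L\log(L/\delta).$$

**Remark 4.** Taking $\delta=\varepsilon$ gives $N^*(\varepsilon,\varepsilon)\sim2L^2$. Hence the order in (1) cannot be improved, and the best asymptotic constant there is $2$.

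Theorems 1 and 3 also give a sharp threshold for a deterministic budget.

**Corollary 5.** *Let $c>0$, and take the supremum over rules with $N\le n$. Then*
$$\lim_{n\to\infty}\sup\,\mathbb P\big\{D\le e^{-cn/\log n}\big\}=\begin{cases}1,&c<1/2,\\0,&c>1/2.\end{cases}$$

**Remark 6.** Corollary 5 concerns only probabilities that tend to zero or one. It therefore holds for every prior that is absolutely continuous with respect to the law of a scaled Brownian motion with an independent starting value. This includes the Gaussian process with the Matérn-$1/2$ kernel.

### 2.4. Sample complexity for moments of the regret

Let $N_p^*(\varepsilon)$ be the infimum of $\mathbb EN$ over all rules with $\|D\|_p=(\mathbb ED^p)^{1/p}\le\varepsilon$. Mistakes at fine scales now cost less than mistakes at coarse scales, so we use a level that decreases with depth.

**Theorem 7.** *For each $1\le p<\infty$, we have $N_p^*(\varepsilon)=(p+o(1))L^2$ as $\varepsilon\to0$. Equivalently,*
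$$\inf\{\|D\|_p:\mathbb EN\le n\}=\exp\big\{-(1+o(1))\sqrt{n/p}\big\}.$$

**Remark 8.** The lower bound applies in particular to rules with $N\le n$. Their expected regret is therefore much larger than the typical regret in Corollary 5. Our matching upper bound uses a random number of evaluations. We do not determine the exact exponent of $\|D\|_p$ under a deterministic budget.

### 2.5. Noisy evaluations

Suppose that the $k$-th evaluation returns $W(t_k)+\sigma\xi_k$, with independent standard Gaussian $\xi_k$. The rule recommends an $\mathscr F_N$-measurable point $\hat t$, and $D=R(\hat t)$. Define $N_\sigma^*(\varepsilon,\delta)$ as in Section 2.3.

**Theorem 9.** *For fixed $\sigma,\varepsilon>0$,*
$$\lim_{\delta\to0}\frac{N^*_\sigma(\varepsilon,\delta)}{\log^2(1/\delta)}=\sigma^2\,\mathbb E\int_0^1\frac{dt}{(R(t)+\varepsilon)^4}.$$
*The right-hand side is asymptotic to $2\sigma^2/(3\varepsilon^2)$ as $\varepsilon\to0$.*

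## 3. Proofs of complexity bounds

Whenever we apply Theorem 1 to an arbitrary rule, we first append an evaluation at $t=1$. This cannot increase $D$. It leaves at most $N+1$ gaps, where $N$ is the original count.

### 3.1. Proof of Theorem 1

Put $X=V+\varepsilon-W$. Then $X\le R+\varepsilon$, and $\{D\le\varepsilon\}=\{\min X>0\}$ up to a null set.

For a gap $G$, let $z_G=2a_0a_1/|G|$, where $a_0,a_1>0$ are the values of $X$ at its endpoints. Put $q(z)=1-e^{-z}$. By (2),
$$\mathbb P\{D\le\varepsilon\mid\mathscr F_N\}=\prod_Gq(z_G).$$
By Lemma 10 and the independence of the bridges,
$$\mathbb E\Big[\mathbf 1\{D\le\varepsilon\}\int_G\frac{dt}{X^2}\,\Big|\,\mathscr F_N\Big]\le\min\Big\{4,\ q(z_G)\Big(\frac2{z_G}+\frac6{z_G^2}\Big)\Big\}\prod_{G'\ne G}q(z_{G'}).$$

If $z_G\ge\ell$, the right-hand side is at most $(2/\ell+6/\ell^2)\,\mathbb P\{D\le\varepsilon\mid\mathscr F_N\}$. If $z_G<\ell$, it is at most
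$$4e^\ell e^{-z_G}\prod_{G'\ne G}q(z_{G'})=4e^\ell\,\mathbb P\{X\text{ hits zero in }G\text{ and in no other gap}\mid\mathscr F_N\}.$$
The events on the right are disjoint and almost surely contained in $\{D>\varepsilon\}$. Summing over the gaps that meet $S$ and taking expectations proves (3). ∎

### 3.2. Proof of Theorem 2

Every interval tested at stage $j$ satisfies
$$\frac{h_j}{2(1-2\eta)^2g_I^2}\le\frac2\kappa\le\frac12. \tag{6}$$
Consequently $k_I\le\lceil\lambda_j/2\rceil\le\lambda_j$ at all stages, including stage $J$.

*The error probability.* Call an interval *terminal* if it is discarded at a stage $j<J$ or is active at stage $j=J$. The terminal intervals cover $[0,1]$. Set
$$(u_I,c_I)=\begin{cases}\big(V,\ (1-2\eta)g_I\big),&j<J,\\ \big(V+r_J,\ r_J\big),&j=J.\end{cases}$$
No new point is evaluated in an interval after it is discarded. Hence all observed values in a terminal $I$ are at most $u_I-c_I$. In both cases, $2c_I^2k_I/h_j\ge\lambda_j$.

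For a gap $G\subset I$, let $s_G=k_I|G|/h_j\in(0,1]$. By (2), for $y\ge0$,
$$\mathbb P\Big\{\sup_GW\ge u_I+y\,\Big|\,\mathscr F_N\Big\}\le e^{-2(c_I+y)^2/|G|}\le e^{-\lambda_j/s_G}e^{-2y^2/h_j}\le s_Ge^{-\lambda_j}e^{-2y^2/h_j}.$$
The last step uses $\lambda_j(1/s-1)\ge\log(1/s)$ for $0<s\le1$.

The numbers $s_G$ within $I$ sum to $k_I\le\lambda_j$. There are at most $m_j$ terminal intervals of depth $j$. Since $\ell(r_j)\ge2$,
$$m_j\lambda_je^{-\lambda_j}=\frac{\ell(r_j)+2\log m_j}{m_j}\,e^{-\ell(r_j)}\le\alpha_j.$$
A union bound now proves (4).

Let $\mathcal E$ be the event that no discarded interval contains $\theta$. The same union bound with $y=0$ gives $\mathbb P\{\mathcal E^c\mid\mathscr F_N\}\le\alpha$. Since $N$ is $\mathscr F_N$-measurable,
$$(1-\alpha)\,\mathbb EN\le\mathbb E[N\mathbf 1_{\mathcal E}]. \tag{7}$$
It therefore suffices to count evaluations on $\mathcal E$.

*The number of evaluations.* Dividing $I$ into $k_I$ parts costs at most $k_I-1$ evaluations. By (6) and $m+m\log m\le m^2$,
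$$N\le1+\sum_{j=0}^Jm_j^2+m_J\ell(1)+\sum_{j<J}\ \sum_{I\text{ tested at stage }j}\frac{\ell(r_j)h_j}{2(1-2\eta)^2g_I^2}. \tag{8}$$

For any dyadic interval $I$, put
$$d_I=\min_IR,\qquad\omega_I=\max_IW-\min_IW.$$
Call $I$ *rough* if $\omega_I>\eta d_I$. Let $Z_j$ be the largest $\omega_I$ among rough intervals of depth $j$, and define
$$Q_j(x)=\#\big\{I\text{ of depth }j:\ d_I\le\max(Z_j/\eta,\ xr_j)\big\}. \tag{9}$$
These quantities depend only on the path. The depth-$j$ interval containing $\theta$ is almost surely rough, and it is active on $\mathcal E$. Hence $M-V_j\le Z_j$ on $\mathcal E$.

Work on $\mathcal E$, and call an active interval of depth $j$ *regular* if $d_I\ge Z_j/\eta$. Such an interval is not rough, so
$$g_I\ge d_I-(M-V_j)\ge(1-\eta)d_I,\qquad\omega_I\le\eta d_I\le2\eta g_I.$$
It follows that $\max_IW\le V_j-(1-2\eta)g_I$. Thus a regular interval is discarded whenever it is tested. It is tested if $d_I\ge2\sqrt\kappa\,r_j$. Therefore
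$$m_{j+1}\le2Q_j(2\sqrt\kappa).$$
By Lemma 13, the first three terms of (8) contribute at most $C_{\eta,\kappa}\{J+\ell(1)\}$ to $\mathbb E[N\mathbf 1_{\mathcal E}]$.

If $I$ is regular and tested, then for $t\in I$,
$$r_j\le(1-2\eta)g_I\le R(t)\le(1+\eta)d_I\le\frac{1+\eta}{1-\eta}\,g_I.$$
These intervals are discarded, so their interiors are disjoint. Since $\ell$ is nondecreasing, their total contribution to the last term of (8) is at most
$$\frac{c_\eta}2\int_0^1\frac{\ell(R(t)\wedge1)}{R(t)^2}\mathbf 1\{R(t)\ge r_J\}\,dt,\qquad c_\eta=\Big\{\frac{1+\eta}{(1-\eta)(1-2\eta)}\Big\}^2.$$
By Lemma 11, this has expectation at most $c_\eta\{2H+\ell(1)/2\}$.

At most $Q_j(1)$ intervals tested at stage $j$ are not regular. By (6), each contributes at most $2\ell(r_j)/\kappa$. Monotonicity of $\ell$ gives $\sum_{j<J}\ell(r_j)\le\ell(1)+3H$. By Lemma 13, the expected contribution of these intervals is at most $C_\eta\{H+\ell(1)\}/\kappa$, where $C_\eta$ does not depend on $\kappa$.

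Combining the three estimates with (7), we obtain
$$(1-\alpha)\,\mathbb EN\le(2c_\eta+C_\eta/\kappa)H+C'_{\eta,\kappa}\{J+\ell(1)\}.$$
Choosing $\eta$ small and then $\kappa$ large proves (5). ∎

### 3.3. Proof of Theorem 3

Let $b=\log(L/\delta)$. Since $b\ge\log L\to\infty$, all the estimates below are uniform in $\delta\le\delta_0$.

*Lower bound.* Apply (3) with $S=[0,1]$ and $\ell=b-\log b$. Its last term is at most $4L/b=o(L)$. By Lemma 12(i) with $u=0$ and $v=1$, its left-hand side is at least $(4-o(1))(1-\delta)L$. Thus
$$(4-o(1))(1-\delta)L\le\frac{2+o(1)}b\,(\mathbb EN+1).$$

*Upper bound.* Take $J=\lceil2L/\log2\rceil$ and the constant level $\ell=b+2\log b$. Then
$$r_J\le\varepsilon,\qquad\alpha=O(\delta/b),\qquad H\sim Lb,\qquad J+\ell=o(Lb).$$
Theorem 2 gives $\mathbb P\{D>\varepsilon\}\le\alpha$ and $\mathbb EN\le(2+\gamma+o(1))Lb$.

For small $\varepsilon$ we have $\alpha\le\delta$. Stop without any evaluation with probability $\delta-\alpha$, and run the rule otherwise. The error probability is at most $\delta$, and the expected cost is multiplied by $1-\delta+\alpha$. As $\gamma$ is arbitrary, the result follows. ∎

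### 3.4. Proof of Corollary 5

Fix $\gamma\in(0,2)$ and let $n_0=(2-\gamma)L\log L$. For any rule, put $B=\{D\le\varepsilon,\ N\le n_0\}$. Apply (3) with $\ell=\log L-\log\log L$, taking $S=[0,1]$ when $N\le n_0$ and $S=\emptyset$ otherwise. By Lemma 12(i),
$$(4-\gamma)L\{\mathbb P(B)-o(1)\}\le(4-2\gamma+o(1))L\,\mathbb P(B)+o(L).$$
Hence, uniformly over rules,
$$\mathbb P\{D\le\varepsilon,\ N\le(2-\gamma)L\log L\}\to0. \tag{10}$$

Set $L=cn/\log n$, so that $2L\log L\sim2cn$. For $c>1/2$, the assertion follows from (10).

For $c<1/2$, use Theorem 3 with $\delta=1/\log L$. It provides rules with $\mathbb P\{D>\varepsilon\}\to0$ for which $Y=N/(2L\log L)$ satisfies $\mathbb EY\to1$. Since (10) holds for every $\gamma$, we have $\mathbb E(1-Y)_+\to0$. Consequently
$$\mathbb E(Y-1)_+=\mathbb EY-1+\mathbb E(1-Y)_+\to0.$$
Thus $\mathbb P\{N>n\}\to0$, and we may truncate these rules after $n$ evaluations. ∎

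### 3.5. Proof of Theorem 7

*Upper bound.* Let $J$ be the least integer with $r_J\le\varepsilon/2$, and take
$$\ell(r)=p\log(r/r_J)+3\log J.$$
Then $\ell(1)=O(J)$ and $\alpha_j\le CJ^{-2}(r_J/r_j)^p$, so $\alpha\to0$. Integrating (4) gives
$$\mathbb E(D-r_J)_+^p\le C_p\sum_{j=0}^J\alpha_jr_j^p=O(r_J^p/J).$$
Therefore $\|D\|_p\le2r_J\le\varepsilon$ for small $\varepsilon$. Since $H\sim pL^2/2$ and $\gamma$ is arbitrary, (5) yields $N_p^*(\varepsilon)\le(p+o(1))L^2$.

*Lower bound.* Suppose that $\|D\|_p\le\varepsilon$. By Markov's inequality,
$$\mathbb P\{D>\varepsilon^v\}\le e^{-p(1-v)L},\qquad0<v<1. \tag{11}$$
Let $\hat t$ be a design point with $W(\hat t)=V$. Fix an integer $K\ge2$, put $v_k=k/K$, and define
$$S_k=\big\{t\in[0,1]:\varepsilon^{2v_k}<|t-\hat t|\le\varepsilon^{2v_{k-1}}\big\},\qquad1\le k<K.$$

Choose $w\in(v_{K-1},1)$. By (11) with exponent $w$ and Lemma 12(ii), $|\hat t-\theta|\le\varepsilon^{2v_{K-1}}$ with probability tending to one. On this event, for small $\varepsilon$,
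$$S_k\supset\big\{t\in[0,1]:2\varepsilon^{2v_k}<|t-\theta|\le\varepsilon^{2v_{k-1}}/2\big\}.$$

Apply (3) to $S_k$ with accuracy $\varepsilon^{v_k}$ and level $p(1-v_k)L$. By (11), its last term is at most $4$. By (11) and Lemma 12(i), its left-hand side is at least $(4-o(1))L/K$. Hence, uniformly over the rules considered,
$$\mathbb E\nu(S_k)\ge(2-o(1))\,p(1-v_k)L^2/K.$$

The sets $S_k$ are disjoint and are delimited by at most $2K$ points. Therefore $\sum_k\nu(S_k)\le N+1+2K$. Summing over $k$ gives
$$\mathbb EN\ge(1-1/K-o(1))\,pL^2.$$
Letting $K\to\infty$ completes the proof. ∎

### 3.6. Proof of Theorem 9

Put $b=\log(1/\delta)$. Given the data $\mathscr F$, the path is Gaussian. Let $\mu$ be its conditional mean. Its conditional covariance is the one that the realized design would give if it had been fixed in advance. In particular,
$$\operatorname{Var}\{W(t)-W(s)\mid\mathscr F\}=\sup_{\phi(0)=0}\frac{\{\phi(t)-\phi(s)\}^2}{\int_0^1(\phi')^2+\sigma^{-2}\sum_k\phi(t_k)^2}, \tag{12}$$
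where $\phi$ ranges over nonzero absolutely continuous functions.

We include in the data a pilot sample of $\lceil b\rceil$ equally spaced evaluations, whose cost is $o(b^2)$. Let $\mu_0$ be the posterior mean given the pilot alone, and put $e_b=\mathbb E\|W-\mu_0\|_\infty$. By Jensen's inequality, $e_b$ is at most twice the expected uniform error of any pilot estimator. Local averaging therefore shows that $e_b\to0$. Adding design points decreases the covariance, so
$$\mathbb E[\|W-\mu\|_\infty\mid\mathscr F]\le e_b. \tag{13}$$

*Lower bound.* Take a rule with error probability at most $\delta$, and append the pilot without changing $\hat t$. With probability at least $1-1/b$, its conditional error probability is at most $b\delta$. Let $z_b\sim\sqrt{2b}$ be the upper $b\delta$-quantile of the standard Gaussian law. On that event, for every $t$,
$$z_b\operatorname{Var}^{1/2}\{W(t)-W(\hat t)\mid\mathscr F\}\le\varepsilon+\mu(\hat t)-\mu(t)\le\varepsilon+R(t)+2\|W-\mu\|_\infty.$$
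Put $w(t)=(R(t)+\varepsilon)^2/b$. By (13), this variance is at most $(1+o_P(1))w(t)/2$, uniformly in $t$.

Fix $\gamma\in(0,1)$. By truncating $e^{-|x|}$, choose a compactly supported Lipschitz function $\psi$ with $\psi(0)=1$ such that both $\int\psi^2$ and $\int(\psi')^2$ are at most $1+\gamma$. Insert $\phi(s)=\psi((s-t)/w(t))$ in (12). This function vanishes at $0$ and $\hat t$, except for $t$ in a set of length $O_P(1/b)$. Outside that set,
$$\frac{(1-\gamma-o_P(1))\sigma^2}{w(t)^2}\le\sum_k\frac1{w(t)}\psi^2\Big(\frac{t_k-t}{w(t)}\Big).$$

By uniform continuity of $R$, the integral in $t$ of each summand is at most $1+\gamma+o_P(1)$, uniformly in $t_k$. Hence
$$\frac N{b^2}\ge\frac{1-\gamma}{1+\gamma}\,\sigma^2\int_0^1\frac{dt}{(R(t)+\varepsilon)^4}-o_P(1).$$
Fatou's lemma and $\gamma\to0$ give the lower bound.

*Upper bound.* Start with the pilot. Let $\hat t$ maximize $\mu_0$, and put $\widetilde R=\mu_0(\hat t)-\mu_0$. Then $\|\widetilde R-R\|_\infty=o_P(1)$. Fix $\gamma\in(0,1/2)$ and set
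$$\widetilde w(t)=(1-\gamma)(\widetilde R(t)+\varepsilon)^2/b,\qquad w_0=\varepsilon^2/(16b).$$

Divide $[0,1]$ into $K\ge3$ equal blocks. For an interior block $i$, let $w_i$ be the minimum of $\widetilde w$ over that block and its two neighbours. For the two end blocks, let $w_i=w_0$. Evaluate each block on its coarsest regular grid, endpoints included, with mesh at most $w_i^2/\sigma^2$. Also evaluate $\lceil b^{3/2}\rceil$ times at $\hat t$.

By Lemma 14, $\operatorname{Var}\{W(t)\mid\mathscr F\}\le(1+o_P(1))\widetilde w(t)/2$ uniformly in $t$. The variance at $\hat t$ is at most $\sigma^2b^{-3/2}$. Thus the conditionally centred Gaussian process
$$X(t)=\frac{(W-\mu)(t)-(W-\mu)(\hat t)}{\widetilde R(t)+\varepsilon}$$
has maximal variance at most $(1-\gamma+o_P(1))/(2b)$. By (13), its conditional expected supremum is at most $2e_b/\varepsilon$.

The event $R(\hat t)>\varepsilon$ requires
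$$\sup X>1-2\|\mu-\mu_0\|_\infty/\varepsilon=1-o_P(1).$$
We use the Gaussian concentration inequality
$$\mathbb P\{\sup X>\mathbb E\sup X+x\}\le\exp\{-x^2/(2\sup\operatorname{Var}X)\}.$$
It bounds the conditional error probability by $\exp\{-(1-o_P(1))b/(1-\gamma)\}$. This is at most $\delta$ with probability tending to one.

Stop if the conditional error probability is at most $\delta$. Otherwise, evaluate the coarsest regular grid of $[0,1]$ with mesh at most $w_0^2/\sigma^2$, and recommend a maximizer of the new posterior mean. In this case $D\le2\|W-\mu\|_\infty$. Lemma 14, (13) and Gaussian concentration bound the conditional error probability by $e^{-(2-o(1))b}\le\delta$.

The resulting rule has error probability at most $\delta$ for large $b$. It always uses $O(b^2)$ evaluations, and the last stage is needed with probability $o(1)$. By bounded convergence,
$$\limsup_{b\to\infty}\frac{\mathbb EN}{b^2}\le\frac{\sigma^2}{(1-\gamma)^2}\,\mathbb E\int_0^1\Big(\varepsilon+\min_{|s-t|\le2/K}R(s)\Big)^{-4}dt+O(1/K).$$
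Let $K\to\infty$ and $\gamma\to0$.

Finally, Lemma 11 and dominated convergence give, as $\varepsilon\to0$,
$$\varepsilon^2\,\mathbb E\int_0^1\frac{dt}{(R(t)+\varepsilon)^4}\to4\int_0^\infty\frac{x\,dx}{(1+x)^4}=\frac23.\qquad∎$$

## 4. Technical lemmas

Lemma 10 is used in Theorem 1, and Lemma 12 turns that theorem into asymptotic lower bounds. Lemmas 11 and 13 control the cost in Theorem 2. Lemma 14 is needed only for noisy evaluations.

The first lemma bounds the mean of a Hartman–Watson law (Yor, 1980). We give a direct proof.

**Lemma 10.** *Let $X$ be a Brownian bridge on $[0,h]$ from $a_0>0$ to $a_1>0$. With $z=2a_0a_1/h$ and $q(z)=1-e^{-z}$,*
$$\mathbb E\Big[\mathbf 1\{\min X>0\}\int_0^h\frac{dt}{X(t)^2}\Big]\le\min\Big\{4,\ q(z)\Big(\frac2z+\frac6{z^2}\Big)\Big\}.$$

*Proof.* Write $X(t)=(1-t/h)Y(th/(h-t))$, where $Y$ is a Brownian motion started at $a_0$ with drift $a_1/h$. This time change turns $\int_0^hX^{-2}$ into $\int_0^\infty Y^{-2}$. The latter integral is invariant under Brownian scaling, so we may assume that $Y$ starts at $z$ and has drift $1/2$.

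Started from $y$, this process avoids zero with probability $q(y)$. When it is killed at zero, its Green function is $2q(z\wedge y)e^{y-\max(z,y)}$. By the Markov property, the expectation in the lemma equals
$$2q(z)\int_z^\infty\frac{q(y)}{y^2}\,dy+2e^{-z}\int_0^z\frac{e^yq(y)^2}{y^2}\,dy.$$

The first term is at most $2q(z)/z\le2$. The second is at most $2$, because $q(y)\le y$. Moreover, $e^yq(y)^2=2(\cosh y-1)$, so
$$\int_0^z\frac{e^yq(y)^2}{y^2}\,dy=2\sum_{k\ge1}\frac{z^{2k-1}}{(2k-1)(2k)!}\le\frac{6(\sinh z-z)}{z^2}\le\frac{3(e^z-1)}{z^2}.$$
Hence the second term is also at most $6q(z)/z^2$. ∎

The next lemma describes the expected time that the path spends near its maximum.

**Lemma 11.** *Let $f_t$ be the density of $R(t)$, and put $f(r)=\int_0^1f_t(r)\,dt$. Then $f(r)\le4r$, and $f(r)/r\to4$ as $r\downarrow0$.*

*Proof.* The variable $R(t)$ is the larger of $\max_{s\le t}W(s)-W(t)$ and $\max_{s\ge t}W(s)-W(t)$. These are independent, with the laws of $|N(0,t)|$ and $|N(0,1-t)|$. Differentiating the product of their distribution functions gives
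$$f_t(r)\le\frac{4r}{\pi\sqrt{t(1-t)}},$$
and the ratio of the two sides tends to one as $r\downarrow0$. Now integrate over $t$ and use dominated convergence. ∎

We also need to know how a typical path behaves near $\theta$.

**Lemma 12.** *Fix $0\le u<v<w$ and $\gamma>0$.*

*(i) With probability tending to one as $\varepsilon\to0$,*
$$\int_0^1\frac{\mathbf 1\{2\varepsilon^{2v}<|t-\theta|\le\varepsilon^{2u}/2\}}{(R(t)+\varepsilon^v)^2}\,dt\ge(4-\gamma)(v-u)L.$$

*(ii) With probability tending to one, every $t$ with $R(t)\le\varepsilon^w$ satisfies $|t-\theta|\le\varepsilon^{2v}$.*

*(iii) Let $\Gamma(r)$ be the least number of closed intervals of length $r^2$ that cover $\{t:R(t)\le r\}$. There are absolute constants $C,c>0$ such that $\mathbb P\{\Gamma(r)>k\}\le Ce^{-ck}$ for all $r,k>0$.*

*Proof.* We use two classical facts.

- Given $\theta$, the processes $R(\theta-\cdot)$ and $R(\theta+\cdot)$ are Brownian meanders of durations $\theta$ and $1-\theta$ (Denisov, 1984).
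- A meander of duration $T$ has density $\sqrt{\pi T/2}/\rho(T)$ with respect to the law on $[0,T]$ of a three-dimensional Bessel process $\rho$ started at zero (Imhof, 1984).

Since $\mathbb E\rho(T)^{-2}=1/T$, the Cauchy–Schwarz inequality gives, for every $T$ and every measurable set $B$ of paths,
$$\mathbb P\{\text{meander}\in B\}\le\sqrt{\pi/2}\;\mathbb P\{\rho|_{[0,T]}\in B\}^{1/2}. \tag{14}$$

(i) The process $Y(x)=e^{-x/2}\rho(e^x)$ is the norm of a stationary three-dimensional Ornstein–Uhlenbeck process. It is therefore stationary and ergodic.

Fix $T>0$ and $0<\beta<1/2$. For $s\ge\varepsilon^{2v}/\beta^2$ we have $\varepsilon^v\le\beta\sqrt s$. Hence, for small $\varepsilon$,
$$\int_{2\varepsilon^{2v}}^{T\wedge(\varepsilon^{2u}/2)}\frac{ds}{(\rho(s)+\varepsilon^v)^2}\ge\int_{\log(\varepsilon^{2v}/\beta^2)}^{\log\{T\wedge(\varepsilon^{2u}/2)\}}\frac{dx}{(Y(x)+\beta)^2}.$$
The last range of integration has length $2(v-u)L+O(1)$. By stationarity and the ergodic theorem, the average over it converges in probability to $\mathbb E(\rho(1)+\beta)^{-2}$. This number increases to one as $\beta\downarrow0$. Apply (14) to both sides of $\theta$, and integrate over $\theta$ by bounded convergence.

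(ii) By scaling,
$$\mathbb P\Big\{\inf_{s\ge\varepsilon^{2v}}\rho(s)\le\varepsilon^w\Big\}=\mathbb P\Big\{\inf_{s\ge1}\rho(s)\le\varepsilon^{w-v}\Big\}\to0.$$
The claim follows from (14).

(iii) Let $\tau_0=0$ and $\tau_{k+1}=\inf\{s\ge\tau_k+r^2:\rho(s)\le r\}$. The intervals $[\tau_k,\tau_k+r^2]$ with $\tau_k<\infty$ cover $\{\rho\le r\}$.

From any starting point, $\rho$ is at least $2r$ after time $r^2$ with probability at least $\mathbb P\{\rho(1)\ge2\}$. From there, it never returns to $r$ with probability at least $1/2$. By the strong Markov property, the number of finite $\tau_k$ has a geometric tail, uniformly in $r$. Apply (14) to both sides of $\theta$. ∎

The covering bound controls the counts defined in (9).

**Lemma 13.** *For fixed $\eta\in(0,1/4]$ and $x\ge1$, we have $\sup_j\mathbb EQ_j(x)^2<\infty$.*

*Proof.* We first bound the tail of $Z_j$. Let $I=[ih_j,(i+1)h_j]$ and $i'=2^j-1-i$. If $I$ is rough, then $R\le(1+1/\eta)\omega_I$ at both endpoints. The same bound then holds for
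$$\max_{s\le ih_j}W(s)-W(ih_j)\qquad\text{and}\qquad\max_{s\ge(i+1)h_j}W(s)-W((i+1)h_j).$$
These two variables and $\omega_I$ are independent. The two variables have the laws of $|N(0,ih_j)|$ and $|N(0,i'h_j)|$. For $i,i'>0$, it follows that
$$\mathbb P\{I\text{ is rough}\mid\omega_I\}\le\frac{(1+1/\eta)^2\omega_I^2}{h_j\sqrt{ii'}}.$$

The sum of $(ii')^{-1/2}$ over these intervals is at most $\pi$, and there are at most two other intervals. Let $\omega$ be the range of a standard Brownian motion on $[0,1]$, which has a Gaussian tail. A union bound gives
$$\mathbb P\{Z_j>yr_j\}\le\mathbb E\big[\{2+\pi(1+1/\eta)^2\omega^2\}\mathbf 1\{\omega>y\}\big]\le C_\eta e^{-y}.$$
Thus $T_j=\lceil\max\{Z_j/(\eta r_j),x\}\rceil$ has an exponential tail, uniformly in $j$.

An interval of length $k^2h_j$ meets at most $k^2+2$ intervals of depth $j$. Therefore $Q_j(x)\le(k^2+2)\Gamma(kr_j)$ on $\{T_j=k\}$. By the Cauchy–Schwarz inequality,
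$$\mathbb EQ_j(x)^2\le\sum_{k\ge1}(k^2+2)^2\{\mathbb E\Gamma(kr_j)^4\}^{1/2}\,\mathbb P\{T_j=k\}^{1/2}.$$
By Lemma 12(iii), this is bounded uniformly in $j$. ∎

The last lemma bounds the posterior variance under noise.

**Lemma 14.** *Let $0<w\le1$ and $\tau>0$. Suppose that a noisy design contains the endpoints of an interval $U$ and divides it into pieces of length at most $w^2/\sigma^2$. Let $t\in U$. There is a constant $C$, depending only on $\sigma$ and $\tau$, such that*
$$\operatorname{Var}\{W(t)\mid\mathscr F\}\le\begin{cases}w+Cw^2,&\text{if }|U|\ge\tau,\\ w/2+Cw^2,&\text{if }\operatorname{dist}(t,\partial U)\ge\tau.\end{cases}$$

*Proof.* Use (12) with $s=0$. Put $A^2=\sigma^{-2}\sum_k\phi(t_k)^2$ and $B^2=\int_0^1(\phi')^2$, and normalize $\phi$ so that $A^2+B^2=1$. Comparing $\phi$ on each piece with its value at the left endpoint gives
$$\|\phi\|_{L^2(U)}\le wA+(w^2/\sigma^2)B.$$
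Consequently,
$$\int_U\phi^2=O(w^2),\qquad2\int_U|\phi\phi'|\le2wAB+O(w^2)\le w+O(w^2).$$

For every interval $U'$ containing $t$,
$$\phi(t)^2\le\frac1{|U'|}\int_{U'}\phi^2+2\int_{U'}|\phi\phi'|.$$
Taking $U'=U$ gives the first bound. Adding the inequalities for the parts of $U$ to the left and right of $t$ gives the second. ∎

## 5. Conclusion

We have found the leading term of the sample complexity of Brownian optimization, both at a prescribed confidence and for each moment of the regret. With exact evaluations, the dyadic search costs only $O(\log(1/\varepsilon))$ evaluations on average. The leading term comes entirely from checking, at every scale, that no higher peak has been missed.

Three questions remain. The first is the exact exponent of the expected regret under a deterministic budget. The second is the transition between Theorems 3 and 9 when $\sigma$, $\varepsilon$ and $\delta$ vanish together. The third is the extension to Gaussian fields without the Markov property, where the gaps are no longer conditionally independent.
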